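# Minimax estimation of log-permanents and logarithmic Gaussian energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F_f(A)=\mathbb E|f(X)|^2$, where $f$ is a homogeneous holomorphic polynomial of degree $n$ and $X$ is a centered proper complex Gaussian vector with unknown covariance $A$. The minimax relative squared risk from $N$ observations is known. It does not depend on $f$, and it becomes trivial when $N\ll n^2$. We ask how well the order of magnitude $\log F_f(A)$ can be estimated, and find a phase transition at $N\asymp n^2$. For $N\ge3n^2$, the minimax mean squared error is exactly $n^2\psi'(N)$ for every $f$, where $\psi$ is the digamma function. For $N\ll n^2$, it depends on $f$, and we find its worst value asymptotically. For the log-permanent we determine the minimax order for all $n,N\ge2$. The root mean squared error is asymptotic to $n^2/(4N)$ when $n\ll N\ll n^2$, and to $\frac n2\log(n/N)$ when $N\le n^{1-c}$ with $c>0$ fixed. Knowing the diagonal changes neither the order nor these constants.

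## 1 Introduction and main results

Let $f\neq0$ be a homogeneous holomorphic polynomial of degree $n\ge1$ on $\mathbb C^d$. We observe $N\ge2$ independent vectors $X_s\sim\mathcal{CN}(0,A)$, with the convention $\mathbb EX_sX_s^*=A$. Put

$$F_f(A)=\mathbb E|f(X_1)|^2,\qquad \mathcal A_f=\{A\succeq0:F_f(A)>0\},\qquad W=\sum_{s=1}^NX_sX_s^*,$$

and write $(x)^{\overline n}=x(x+1)\cdots(x+n-1)$. The choice $f=z_1\cdots z_n$ gives $F_f(A)=\operatorname{per}A$.

Schubr [1] proved that the minimax relative squared risk for $F_f(A)$ is $1-((N)^{\overline n})^2/(N)^{\overline{2n}}$, and that rank-one covariances are least favorable. When $n^2/N\to\infty$, this value tends to one, which is the risk of always answering zero. The criterion then says nothing about what the sample reveals. We therefore consider

$$\mathcal R_f(N)=\inf_D\sup_{A\in\mathcal A_f}\mathbb E_A\bigl(D-\log F_f(A)\bigr)^2,$$

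where $D$ ranges over all measurable, possibly randomized, decisions. Within what factor does a small sample determine the energy, and is rank one still the hardest case?

The answer involves the number and the two decisions

$$\Lambda=\log (N)^{\overline n}-n\psi(N),\qquad D_0=\log F_f(W)-n\psi(N),\qquad D_1=D_0-\Lambda/2.$$

Comparing a sum with an integral, and using $0\le\log N-\psi(N)\le1/N$, gives

$$|\Lambda-\Lambda_0|\le\frac nN,\qquad \Lambda_0:=\int_0^n\log\Bigl(1+\frac xN\Bigr)dx=(n+N)\log\Bigl(1+\frac nN\Bigr)-n. \tag{1}$$

By concavity, $\Lambda_0$ lies between $\frac n2\log(1+n/N)$ and $n\log(1+n/N)$.

**Theorem 1.1** (Minimax logarithmic risk)**.**

*(i) For every $f$,*
$$n^2\psi'(N)\le\mathcal R_f(N)\le\frac{\Lambda^2}4+\frac{n^2}{N-1}.$$
*The upper bound holds for the risk of $D_1$.*

*(ii) If $N\ge3n^2$, then $\mathcal R_f(N)=n^2\psi'(N)$ for every $f$ and $d$, and $D_0$ is minimax.*

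*(iii) If $n^2/N\to\infty$, then $\sup_{d,f}\mathcal R_f(N)\sim\Lambda^2/4$, the supremum being over polynomials of degree $n$.*

For $f=z_1^n$, the risk equals $n^2\psi'(N)$ at every sample size. In the range of (iii), this is negligible compared with $\Lambda^2$. Thus $n^2$ is exactly the order of sample size at which the risk stops depending on $f$.

The polynomials used to prove (iii) may have exponentially many variables. Our second theorem shows that the permanent, with only $n$ variables, is asymptotically just as hard over most of this range. Let $\mathcal R_{\rm per}(n,N)$ be $\mathcal R_f(N)$ for $f=z_1\cdots z_n$. Let $\mathcal R_{\rm cor}(n,N)\le\mathcal R_{\rm per}(n,N)$ be the corresponding risk when $A$ is known to have unit diagonal. We write $x\ll y$ for $x/y\to0$.

**Theorem 1.2** (The log-permanent)**.** *Let $\mathcal R$ denote either $\mathcal R_{\rm per}$ or $\mathcal R_{\rm cor}$. For all $n,N\ge2$, with absolute implied constants,*

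$$\sqrt{\mathcal R(n,N)}\asymp\frac n{\sqrt N}+n\log\Bigl(1+\frac nN\Bigr). \tag{2}$$

*As $n\to\infty$,*

$$\sqrt{\mathcal R(n,N)}\sim\begin{cases}n/\sqrt N,&N\ge3n^2,\\[2pt] n^2/(4N),&n\ll N\ll n^2,\\[2pt] \frac n2\log(n/N),&\log(n/N)/\log\log n\to+\infty.\end{cases} \tag{3}$$

*The first value is attained by $D_0$ and the other two by $D_1$.*

The upper bounds come from a differential identity along the path $W+sI$. It confines the bias of $D_0$ to $[0,\Lambda]$. For the sharp lower bounds when $N\ll n^2$, we construct two priors that the data cannot distinguish, but whose targets differ by almost the full length of this interval.

### 1.1 Relation to earlier work

The model, the tensor representation of $F_f$, and the rank-one lower bound by inverse-Gamma priors come from [1]. Both lower bounds there use an unknown scale, so they do not reach the known-diagonal experiment treated in Theorem 1.2.

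Cai, Liang and Zhou [2] found the sharp risk for the log-determinant of a real Gaussian covariance when $d=o(N)$. There the plug-in bias is a known constant and can be subtracted. Koltchinskii [3] removes a parameter-dependent bias from a class of smooth covariance functionals, obtaining efficient estimators for $d\le N^\alpha$, $\alpha<1$. The log-permanent behaves differently. For $\sqrt N\ll n\ll N$, bias dominates, and no method improves the leading worst-case error of a constant correction.

For one observation, the inequality $\mathbb E_AD_0\ge\log F_f(A)$ is a logarithmic case of the Lieb–Solovej inequality [4]. Our proof for general $N$ instead uses Gaussian integration by parts of Stein–Haff type.

The testing methods below are established ones. Section 3.2 uses the planted random energy model; see [5, §1.4]. The truncated second moment in Section 4.1, including its exponent $\rho/(1+\rho)$, follows Banks et al. [6] and Niles-Weed and Zadik [7]. Repeating linear forms to concentrate a permanent integral is a device from hardness reductions; see Meiburg [8]. The moment-matched priors of Section 4.2 are of the kind used by Wu and Yang [9] for support size. What is new here is the logarithmic risk bound, together with the correlation matrices that make it sharp for permanents.

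## 2 Uniform Wishart bounds for the logarithm

Replacing $f(z)$ by $f(A^{1/2}z)/F_f(A)^{1/2}$, we may assume in this section that $A=I$ and $F(I)=1$, where $F=F_f$. This reduction also covers singular $A$. Then $W=ZZ^*$ for a standard complex Gaussian $d\times N$ matrix $Z$.

Let $w$ be the symmetric coefficient tensor of $f$. Wick's formula gives

$$F(B)=n!\sum_{\mathbf i,\mathbf j}w_{\mathbf i}\overline{w_{\mathbf j}}\prod_{r=1}^nB_{i_rj_r},\qquad F(YY^*)=n!\,\|(Y^{\mathsf T})^{\otimes n}w\|^2. \tag{4}$$

Hence $F$ is increasing on the positive semidefinite cone, and

$$s^n\le F(W+sI)\le(s+\|W\|)^n. \tag{5}$$

For $s>0$, this bound justifies all differentiations and integrations by parts below. It also shows that the resulting expectations grow at most polynomially as $s\to\infty$. Define

$$h_s=\log F(W+sI),\qquad m(s)=\mathbb Eh_s,\qquad v(s)=\tfrac12\mathbb Eh_s^2,$$

and let $\mathcal Dy=-sy'+(N-1+s)y$.

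**Lemma 2.1** (Differential identity)**.** *For each $s>0$ there is a finite sum $Q_s$ of squared moduli of holomorphic polynomials in $Z$, each of degree at most $2n-1$, such that $\Delta_s=e^{-2h_s}Q_s$ satisfies*

$$\mathcal Dm'=n-\mathbb E\Delta_s,\qquad \mathcal Dv'=n(m-m')+\mathbb E[\Delta_s(1-h_s)]. \tag{6}$$

*If $d=1$, then $Q_s=0$.*

*Proof.* Subscripts $ij$ denote differentiation in $B_{ij}$, evaluated at $B=W+sI=YY^*$, where $Y=[Z,\sqrt sI]$. In the $L^2$ space of an auxiliary standard Gaussian $y\in\mathbb C^{N+d}$, put

$$\xi_i=(\partial_if)(Yy),\qquad \eta_t=\sum_kZ_{kt}\xi_k\quad(1\le t\le N).$$

With the inner product linear in its first argument, (4) gives $F_{ij}=\langle\xi_i,\xi_j\rangle$. Symmetry of $w$ gives $F_{ki,ij}=F_{kj,ii}$. Set

$$Q_s=\sum_{i,j,k}W_{kj}(F_{kj}F_{ii}-F_{ki}F_{ij})=\frac12\sum_{t,i}\|\eta_t\otimes\xi_i-\xi_i\otimes\eta_t\|^2.$$

The vectors $\xi_i$ and $\eta_t$ are holomorphic polynomials in $Z$ of degrees at most $n-1$ and $n$. Thus $Q_s$ has the stated form, and it vanishes for $d=1$.

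Integration by parts in $Z_{it}$ yields

$$\mathbb E[W_{ij}\varphi]=N\delta_{ij}\mathbb E\varphi+\sum_k\mathbb E[W_{kj}\varphi_{ki}].$$

Take $g=F^p$ with $p$ real, apply this to $\varphi=g_{ij}$, and sum over $i,j$. The relation $F_{ki,ij}=F_{kj,ii}$ gives

$$\mathbb E\sum_{i,j}W_{ij}g_{ij}=N\,\mathbb E\sum_ig_{ii}+\mathbb E\sum_{i,j,k}W_{kj}g_{kj,ii}-p(p-1)\mathbb E[F^{p-2}Q_s].$$

Let $M(s)=\mathbb Ee^{ph_s}$. By Euler's identity, the left side is $npM-sM'$. The first two terms on the right are $NM'$ and $(np-1)M'-sM''$. Therefore

$$\mathcal DM'+np(M'-M)=p(p-1)\,\mathbb E[e^{ph_s}\Delta_s].$$

The coefficients of $p$ and $p^2$ give (6). □

**Lemma 2.2** (Tilted first moment)**.** *If $P$ is a holomorphic polynomial in $Z$ of degree at most $k$, then for $s\ge0$,*

$$\mathbb E\bigl[|P|^2F(W+sI)\bigr]\le(N+s+k)^{\overline n}\,\mathbb E|P|^2.$$

*Proof.* On holomorphic polynomials, multiplication by $Z_{it}$ is adjoint to $\partial_{it}=\partial/\partial Z_{it}$. Let $u=(u_1,\dots,u_d)$ be holomorphic polynomials of degree at most $k$. With $Y=[Z,\sqrt sI]$,

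$$\mathbb E\|Y^{\mathsf T}u\|^2=(N+s)\mathbb E\|u\|^2+\sum_{i,j,t}\mathbb E\bigl[\partial_{jt}u_i\,\overline{\partial_{it}u_j}\bigr].$$

By Cauchy–Schwarz and orthogonality of monomials, the last sum is at most $\sum_{i,j,t}\mathbb E|\partial_{jt}u_i|^2\le k\,\mathbb E\|u\|^2$. Starting from $Pw$, apply this bound to the $n$ tensor factors in (4), one at a time. Each step raises the degree by at most one. □

**Proposition 2.3** (Bias, variance and sharp second moment)**.** *For every $f$ and every $A\in\mathcal A_f$,*

$$0\le\mathbb E_AD_0-\log F_f(A)\le\Lambda,\qquad \operatorname{Var}_AD_0\le\frac{n^2}{N-1}. \tag{7}$$

*If $N\ge3n^2$, then also $\mathbb E_A(D_0-\log F_f(A))^2\le n^2\psi'(N)$.*

*Proof.* If $y$ has polynomial growth at infinity and $\mathcal Dy=k$, an integrating factor shows that

$$y(s)=(Tk)(s):=s^{N-1}e^s\int_s^\infty r^{-N}e^{-r}k(r)\,dr.$$

The operator $T$ preserves order. Since $\int_0^rs^{N-1}e^s\,ds\le e^rr^N/N$, Tonelli's theorem gives

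$$\int_0^\infty Tk\le\frac1N\int_0^\infty k\qquad(k\ge0). \tag{8}$$

Let $m_\circ,v_\circ$ be the functions $m,v$ for $d=1$. In that case $h_s$ is $h_s^\circ=n\log(G+s)$, with $G\sim\mathrm{Gamma}(N,1)$.

*Bias.* Put $\mu=m-m_\circ$ and $z=-\mu'$. By (6), $\mathcal Dz=\mathbb E\Delta_s$, so $z=T(\mathbb E\Delta)\ge0$. By (5), $h_s-n\log s\to0$ in $L^2$ as $s\to\infty$. Hence $\mu(\infty)=0$ and $\mu\ge0$. Monotone convergence as $s\downarrow0$ gives $\mathbb Eh_0\ge n\psi(N)$, and also $\int_0^\infty z<\infty$. Jensen's inequality and Lemma 2.2 with $P=1$ give $\mathbb Eh_0\le\log(N)^{\overline n}$.

*Variance.* The function $h_s$ is even in $Z$, so its Hermite expansion has no linear term. This halves the Gaussian Poincaré constant, and

$$\operatorname{Var}h_s\le\mathbb E\sum_{i,t}|\partial_{it}h_s|^2=\mathbb E\Bigl[F^{-2}\sum_{i,t}|\langle\xi_i,\eta_t\rangle|^2\Bigr].$$

Here $\sum_i\|\xi_i\|^2=\partial_sF$ and $\sum_t\|\eta_t\|^2=nF-s\,\partial_sF\le nF$. Thus

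$$\operatorname{Var}h_s\le nm'\le nm_\circ'\le n^2\,\mathbb EG^{-1}=\frac{n^2}{N-1}.$$

Fatou's lemma completes (7).

*Second moment.* Let $N\ge3n^2$ and define

$$\omega=\tfrac12\mathbb E(h_s-m_\circ)^2-\tfrac12\operatorname{Var}h_s^\circ=v-v_\circ-m_\circ\mu.$$

Again $\omega(\infty)=0$. From (6) and the rule $\mathcal D(ab)=a\mathcal Db-sa'b$,

$$\mathcal D\omega'=\mathbb E[\Delta_s(1-h_s+m_\circ)]+(n-2sm_\circ')z. \tag{9}$$

Suppose $Q_s\not\equiv0$. Reweighting by the increasing function $e^{2h_s}$ cannot decrease the mean of $h_s$. Jensen's inequality and Lemma 2.2 then give

$$\frac{\mathbb E[\Delta_sh_s]}{\mathbb E\Delta_s}\le\frac{\mathbb E[Q_sh_s]}{\mathbb EQ_s}\le\log\frac{\mathbb E[Q_se^{h_s}]}{\mathbb EQ_s}\le\log(N+s+2n-1)^{\overline n}.$$

Convexity of $x\mapsto\log(e^x+s)$ and the inequality $\psi(N)\ge\log(N-\frac12)$ give $m_\circ\ge n\log(N+s-\frac12)$. Consequently

$$\frac{\mathbb E[\Delta_sh_s]}{\mathbb E\Delta_s}-m_\circ\le\sum_{j=0}^{n-1}\frac{2n-\frac12+j}{N-\frac12}=\frac{\frac52n^2-n}{N-\frac12}\le1-\frac nN.$$

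Since $sm_\circ'\le n$, equation (9) now yields $\mathcal D\omega'\ge\frac nN\mathbb E\Delta_s-nz$. This also holds if $Q_s\equiv0$. Applying $T$ gives

$$\omega'\ge\frac nNz-nTz.$$

By (8), the right side is integrable on $(0,\infty)$ and its integral is nonnegative. Hence $\limsup_{s\downarrow0}\omega(s)\le0$. Fatou's lemma gives $\mathbb E(h_0-n\psi(N))^2\le\operatorname{Var}(n\log G)=n^2\psi'(N)$. □

## 3 Minimaxity for general energies

### 3.1 The exact value above the transition

*Proof of Theorem 1.1(i) and (ii).* By (7), the bias of $D_1$ is at most $\Lambda/2$ in absolute value. Both upper bounds therefore follow from Proposition 2.3.

For the lower bound, follow [1] and take $A=\theta uu^*$ with $f(u)\ne0$. The target is $n\log\theta$ plus a known constant, and the data amount to $N$ independent $\mathcal{CN}(0,\theta)$ variables. If $1/\theta$ has a Gamma prior of shape $\alpha$, its posterior is Gamma of shape $N+\alpha$. The posterior variance of the target is then $n^2\psi'(N+\alpha)$, whatever the data. Let $\alpha\downarrow0$. □

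### 3.2 The worst polynomial below the transition

Call two priors a *$(g,\tau)$-pair*, with $g>0$, if they satisfy two conditions:

- For some $t$, the target is at most $t$ under the first and at least $t+g$ under the second.
- The two marginal laws $P_0,P_1$ of the data have total variation distance at most $\tau$.

**Lemma 3.1** (Le Cam's two-prior bound)**.** *Given a $(g,\tau)$-pair, every decision has worst-case mean squared error at least $(1-\tau)g^2/4$. Its worst-case probability of an error of at least $g/2$ is at least $(1-\tau)/2$.*

*Proof.* We have $(D-t)_+^2+(t+g-D)_+^2\ge g^2/2$, and one of the two positive parts is at least $g/2$. Integrate against $P_0\wedge P_1$, which has mass at least $1-\tau$. □

We will repeatedly use the following bound. If $0\le\widetilde L\le dP_1/dP_0$, then

$$\mathrm{TV}(P_0,P_1)^2\le\bigl(\mathbb E_0(1-\widetilde L)_+\bigr)^2\le\mathbb E_0\widetilde L^2-2\mathbb E_0\widetilde L+1. \tag{10}$$

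For a unit vector $x$, the sample likelihood ratio of $I+\lambda xx^*$ to $I$ is

$$L_x=(1+\lambda)^{-N}e^{\beta x^*Wx},\qquad\beta=\frac\lambda{1+\lambda}.$$

From now on, $\sigma=n/\sqrt N$.

*Proof of Theorem 1.1(iii).* We have

$$\Lambda_0/\sigma\ge\tfrac12\sqrt N\log(1+\sigma/\sqrt N)\ge\tfrac12\log(1+\sigma)\to\infty.$$

Hence $\Lambda\sim\Lambda_0$, and (i) gives the upper bound.

Take $f=\sum_{j=1}^dz_j^n$ and $\lambda=n/N$. Compare $I$ with $I+\lambda e_je_j^*$ for a uniformly random $j$. The targets differ by at least $n\log(1+\lambda)-\log d$. Under the $j$th alternative, $\log L_{e_j}$ has mean $\kappa=n-N\log(1+\lambda)$ and variance $\sigma^2$. Put

$$t=(\Lambda_0/\sigma)^{1/2},\qquad d=\lceil e^{\kappa+2t\sigma}\rceil,\qquad \widetilde L=\frac1d\sum_jL_{e_j}\mathbf 1\{\log L_{e_j}\le\kappa+t\sigma\}.$$

Chebyshev's inequality gives $1-t^{-2}\le\mathbb E_0\widetilde L\le1$. The summands are independent under $P_0$, so $\operatorname{Var}_0\widetilde L\le e^{\kappa+t\sigma}/d\le e^{-t\sigma}$. By (10), the total variation distance tends to zero. The gap is at least $\Lambda_0-2t\sigma-\log2\sim\Lambda$, and Lemma 3.1 applies. □

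## 4 Permanent estimation

The upper bounds in Theorem 1.2 follow from Theorem 1.1 and (1). It remains to prove the lower bounds for correlation matrices. We first record two tools.

Let $V$ be an $n'\times d$ matrix with unit rows, $n'\le n$, and put $f(z)=\prod_i(Vz)_i$. Then $F_f(\Sigma)=\operatorname{per}(V\Sigma V^*)$. Let $x$ be a random unit vector with $|(Vx)_i|^2=1/d$ for every $i$. The matrices

$$A_0=VV^*\oplus I_{n-n'},\qquad A_x=\frac{V(I+\lambda xx^*)V^*}{1+\lambda/d}\oplus I_{n-n'}$$

have unit diagonal. Let $\tau_*$ be the total variation distance between the $N$-sample law with covariance $I_d$ and the mixture of those with covariance $I_d+\lambda xx^*$. Let $\tau$ be the corresponding distance for $A_0$ and $A_x$. Then

$$\log\frac{\operatorname{per}A_x}{\operatorname{per}A_0}\ge\log\frac{F_f(I+\lambda xx^*)}{F_f(I)}-\frac{n\lambda}d,\qquad \tau\le\tau_*+\frac12\sqrt{\frac{N\lambda^2}d}. \tag{11}$$

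Indeed, the data for $A_0$ and $A_x$ arise by one randomized map from samples with covariances $(1+\lambda/d)I$ and $I+\lambda xx^*$. The sample relative entropy of $(1+\lambda/d)I$ with respect to $I$ is at most $N\lambda^2/(2d)$. Pinsker's inequality gives the last term.

Second, let $S_j$ be a sum of $j$ independent uniform points of the unit circle. Then

$$\mathbb Ee^{2\operatorname{Re}(cS_j)}\le e^{j|c|^2}\quad(c\in\mathbb C),\qquad \mathbb Ee^{u|S_j|^2}\le\frac1{1-uj}\quad(u\ge0,\ uj<1). \tag{12}$$

The first bound follows by comparing power series. For the second, average the first over $c\sim\mathcal{CN}(0,u)$.

### 4.1 Between $n$ and $n^2$ observations

We build a product of linear forms with about $e^{\sigma^2/2}$ equally high peaks, most pairs of them nearly orthogonal. A weak spike is then hidden at one peak.

**Proposition 4.1.** *If $n\ll N\ll n^2$, there are $(g,\tau)$-pairs on correlation matrices with $g\sim\sigma^2/2$ and $\tau\to0$.*

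*Proof.* Fix $0<\varepsilon<1/4$, and then a large integer $K$. Limits are first taken with these two numbers fixed. Put

$$\lambda=\frac nN,\quad R=\Bigl\lceil\frac{\sigma^2}{2(1-\varepsilon)\log K}\Bigr\rceil,\quad d=RK,\quad q=\Bigl\lfloor\frac n{3^KR}\Bigr\rfloor,\quad n'=3^KqR.$$

Then $\lambda\to0$, both $R$ and $q$ tend to infinity, and $n'\sim n$. Let $\Omega$ be the set of cube roots of unity. Split $z\in\mathbb C^d$ into blocks $z^{(1)},\dots,z^{(R)}\in\mathbb C^K$, and define

$$p(u)=\prod_{\omega\in\Omega^K}\frac{\omega_1u_1+\dots+\omega_Ku_K}{\sqrt K},\qquad f(z)=\prod_{b=1}^Rp(z^{(b)})^q.$$

The $n'$ linear factors of $f$ are the rows of $V$. Let $x^{(b)}=R^{-1/2}\zeta_be_{j_b}$, with all phases $\zeta_b$ and indices $j_b\in\{1,\dots,K\}$ independent and uniform. Then $|(Vx)_i|^2=1/d$, so (11) applies.

*The gap.* For a unit vector $u$, the average of $|\sum_j\omega_ju_j|^2$ over $\Omega^K$ is one. By the arithmetic–geometric mean inequality, $|p(u)|$ is maximal exactly when this expression is constant in $\omega$. The characters $\omega_i\overline{\omega_j}$, $i\ne j$, are distinct and nontrivial. So the maximizers are exactly the vectors $\zeta e_j$ with $|\zeta|=1$.

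Let $\nu$ be the standard Gaussian law on $\mathbb C^K$ reweighted by $|p|^{2q}$. Under $\nu$, $\|u\|^2\sim\mathrm{Gamma}(K+3^Kq,1)$, and the direction of $u$ concentrates on the maximizers as $q\to\infty$. Also, $\nu$ is invariant under coordinate permutations and under a common phase. Hence $u/\sqrt{3^Kq}$ converges in law to a uniformly random $\zeta e_j$. For large $q$, and all $\zeta$ and $j$, it follows that

$$\nu\Bigl\{\operatorname{Re}(\bar\zeta u_j)\ge\sqrt{(1-\varepsilon)3^Kq}\Bigr\}\ge\frac{\sqrt\varepsilon}{4K}.$$

If this event occurs in every block, with $(\zeta,j)=(\zeta_b,j_b)$, then $|x^*z|^2\ge(1-\varepsilon)n'$. A change of Gaussian density gives

$$\frac{F_f(I+\lambda xx^*)}{F_f(I)}=\frac1{1+\lambda}\int e^{\beta|x^*z|^2}d\nu^{\otimes R}\ge\frac{e^{(1-\varepsilon)\beta n'}}{1+\lambda}\Bigl(\frac{\sqrt\varepsilon}{4K}\Bigr)^R.$$

Since $n\lambda/d=O(1)$, the gap in (11) is at least

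$$\sigma^2\Bigl(1-\varepsilon-\frac{\log(4K/\sqrt\varepsilon)}{2(1-\varepsilon)\log K}+o(1)\Bigr). \tag{13}$$

*The distance.* Put $t=N(1+\lambda)+\sqrt{N\sigma}$, so that $t=N(1+\lambda+o(\lambda))$. Let $\widetilde L_x=L_x\mathbf 1\{x^*Wx\le t\}$, and let $\widetilde L$ be its average over $x$. Chebyshev's inequality gives $\mathbb E_0\widetilde L\to1$.

Let $y$ be an independent copy of $x$, and put $\rho=|x^*y|^2$. For $0\le\theta\le\beta$,

$$\mathbb E_0\widetilde L_x\widetilde L_y\le(1+\lambda)^{-2N}e^{2(\beta-\theta)t}\bigl((1-\theta)^2-\theta^2\rho\bigr)^{-N}.$$

At $\theta=\beta$, the right side is $(1-\lambda^2\rho)^{-N}$. In general, its logarithm is $N(\lambda^2-2\theta\lambda+(1+\rho)\theta^2)+o(\sigma^2)$, uniformly in $\theta$ and $\rho$. Taking also $\theta=\beta/(1+\rho)$, we obtain for large $n$

$$\mathbb E_0\widetilde L_x\widetilde L_y\le\min\Bigl\{e^{2\sigma^2\rho},\ \exp\Bigl(\frac{\sigma^2\rho}{1+\rho}+o(R)\Bigr)\Bigr\}. \tag{14}$$

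Let $J\sim\mathrm{Bin}(R,1/K)$ count the blocks in which $x$ and $y$ use the same coordinate. Given $J$, the overlap $\rho$ has the law of $|S_J|^2/R^2$.

On $\{J<K^{-\varepsilon/2}R\}$, use the first bound in (14) together with (12). This event contributes at most $(1-4K^{-\varepsilon/2}\log K)^{-1}$ to $\mathbb E_0\widetilde L^2$.

For $j\ge K^{-\varepsilon/2}R$, we have $\mathbb P(J=j)\le(eR/(jK))^j\le(eK^{\varepsilon/2-1})^j$. On $\{J=j\}$,

$$\frac{\sigma^2\rho}{1+\rho}\le\frac{\sigma^2\sqrt\rho}2\le\frac{\sigma^2j}{2R}\le(1-\varepsilon)j\log K.$$

These values of $j$ contribute at most $e^{o(R)}\sum_{j\ge K^{-\varepsilon/2}R}(eK^{-\varepsilon/2})^j$, which tends to zero. By (10) and (11),

$$\limsup\tau\le\bigl((1-4K^{-\varepsilon/2}\log K)^{-1}-1\bigr)^{1/2}+\sqrt{(\log K)/K}.$$

Let $K\to\infty$ and then $\varepsilon\downarrow0$, here and in (13). A diagonal choice of the parameters proves the proposition. □

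### 4.2 Far fewer than $n$ observations

Here the hidden structure is a common factor. Under one prior it affects a vanishing fraction of the coordinates, and under the other it affects all of them.

**Lemma 4.2** (Moment matching)**.** *For $k\ge9$ there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $k$, such that $\pi_0\{0\}\ge1-8/k$ and $\pi_1[k^{-3},1]=1$.*

*Proof.* Put $\eta=k^{-3}$. Let $l_1,\dots,l_k$ be the Lagrange polynomials for the nodes $s_j=j^2/k^2$. Since $0<\eta<s_1$,

$$|l_j(\eta)|\le|l_j(0)|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$

Thus $b_j=\eta\,l_j(\eta)/s_j$ satisfies $\sum_j|b_j|\le4/k$. Interpolating $(P(t)-P(0))/t$ shows that the signed measure

$$\delta_\eta-\delta_0-\sum_jb_j(\delta_{s_j}-\delta_0)$$

annihilates every polynomial $P$ of degree at most $k$. Its atom at zero is negative, with size at least $1-4/k$. Its positive and negative parts have equal mass, at most $1+4/k$. Normalize them to obtain $\pi_1$ and $\pi_0$, respectively. □

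**Proposition 4.3.** *If $\log(n/N)/\log\log n\to+\infty$, there are $(g,\tau)$-pairs on correlation matrices with $g\sim n\log(n/N)$ and $\tau\to0$.*

*Proof.* Take $k=\lceil4\log_2n\rceil$. Under prior $j\in\{0,1\}$, draw $t_1,\dots,t_n$ independently from $\pi_j$, and put

$$\alpha_i=\frac{t_i}{2\sqrt N},\qquad A=\operatorname{diag}(1-\alpha_i^2)+\alpha\alpha^{\mathsf T}.$$

*The gap.* Expansion of the permanent gives

$$\operatorname{per}A=\sum_{S\subseteq\{1,\dots,n\}}|S|!\prod_{i\in S}\alpha_i^2\prod_{i\notin S}(1-\alpha_i^2). \tag{15}$$

Under prior 1, the term with $|S|=n$ shows that $\log\operatorname{per}A\ge n\log(n/(4ek^6N))$. If only $r$ of the $\alpha_i$ are nonzero, then

$$\operatorname{per}A\le\sum_j\binom rj\frac{j!}{N^j}\le(1+n/N)^r.$$

Under prior 0, Markov's inequality gives $r\le n/\sqrt k$ except with probability at most $8/\sqrt k$. Conditioning on this event changes the data law by $o(1)$ in total variation, and gives the required gap.

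*The distance.* It suffices to compare the unconditioned priors. Row $i$ of the data matrix can be written as $\alpha_iG+(1-\alpha_i^2)^{1/2}Z_i$, with $G,Z_1,\dots,Z_n$ independent standard Gaussians in $\mathbb C^N$. Given $G$, the rows are independent and identically distributed.

Let $\ell_\alpha$ be the density of $\mathcal{CN}(\alpha G,(1-\alpha^2)I_N)$ with respect to the standard Gaussian law. These densities are Mehler kernels. Their semigroup property gives $\langle\ell_\alpha,\ell_{\alpha'}\rangle=H(\alpha\alpha')$, where

$$H(u)=(1-u^2)^{-N}\exp\Bigl(\frac{2u\|G\|^2}{1+u}\Bigr)=\sum_{j\ge0}c_ju^j.$$

Cauchy's estimate on $|u|=1/(2N)$ gives $|c_j|\le2(2N)^je^{2\|G\|^2/N}$. The squared $L^2$ distance between the two conditional densities of a row is therefore

$$\sum_{j>k}\frac{c_j}{(4N)^j}\Bigl(\int t^j\,d(\pi_0-\pi_1)\Bigr)^2\le2^{1-k}e^{2\|G\|^2/N}.$$

Sum the resulting total variation bound over the rows, and use $\mathbb Ee^{\|G\|^2/N}=(1-1/N)^{-N}\le4$. The distance between the data laws is at most $4n2^{-k/2}\le4/n$. □

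By Lemma 3.1, Propositions 4.1 and 4.3 prove the second and third lines of (3).

### 4.3 The remaining sample sizes

**Lemma 4.4.** *There are absolute constants $c,C>0$ such that, for all $n,N\ge2$,*

$$\mathcal R_{\rm cor}(n,N)\ge\frac{n^2\bigl(1-\frac{10}9n^{-1/3}\bigr)^2}{N(1+8n^{-1/3})+C}\ge\frac{cn^2}N. \tag{16}$$

*If $N\le cn$, then also $\mathcal R_{\rm cor}(n,N)\ge cn^2\log^2(n/N)$.*

*Proof.* Let every off-diagonal entry of $A$ equal $\rho\in[\frac9{10}n^{-2/3},n^{-2/3}]$, and write $P_n(\rho)$ for the permanent. Counting fixed points of permutations gives $\rho P_n'=n(P_n-P_{n-1})$. Formula (15) gives $P_n=n\rho P_{n-1}+(1-\rho)^n$. Hence $\varphi=\log P_n$, as a function of $\log\rho$, satisfies

$$\varphi'\ge n-1/\rho\ge n\bigl(1-\tfrac{10}9n^{-1/3}\bigr)>0.$$

The Fisher information of one observation for $\log\rho$ is

$$\mathcal I=\Bigl(\frac{(n-1)\rho}{1+(n-1)\rho}\Bigr)^2+\frac{(n-1)\rho^2}{(1-\rho)^2}\le1+8n^{-1/3}.$$

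The van Trees inequality [10] bounds the Bayes risk below by $(\int\varphi'\,d\pi)^2/(N\int\mathcal I\,d\pi+\mathcal I(\pi))$. Here $\pi$ has a smooth density vanishing at the endpoints, and $\mathcal I(\pi)$ is its Fisher information. A squared-cosine density on our interval of length $\log(10/9)$ gives (16).

For the last assertion, use (11) with $V=I_n$, $\lambda=\frac1{100}\sqrt{n/N}$, and $x_i=\zeta_i/\sqrt n$ for independent uniform phases $\zeta_i$. Since $\operatorname{per}(I+\lambda xx^*)\ge n!(\lambda/n)^n$, the gap is at least $n(\log\lambda-2)$.

The spiked sample is $Z+\sqrt\lambda\,xG^{\mathsf T}$, with $G$ standard Gaussian in $\mathbb C^N$. Form $\widetilde L$ by restricting the mixture over $(x,G)$ to $\|G\|^2\le100N$. Then $\mathbb E_0\widetilde L\ge0.99$. With primes denoting independent copies, (12) gives

$$\mathbb E_0\widetilde L^2\le\mathbb E\bigl[\mathbf 1_{\|G\|^2\le100N}\,e^{2\lambda\operatorname{Re}((x^*x')(G^*G'))}\bigr]\le\mathbb E\bigl[\mathbf 1_{\|G\|^2\le100N}\,e^{\lambda^2|G^*G'|^2/n}\bigr]\le\frac1{0.99}.$$

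By (10) and (11), $\tau<1/5$. Lemma 3.1 finishes the proof. □

*Completion of Theorem 1.2.* The first line of (3) follows from (16). For (2), Proposition 4.1 supplies an absolute integer $C_1$ such that

$$\mathcal R_{\rm cor}(n,N)\ge\frac{n^4}{32N^2}\qquad\text{whenever }C_1n\le N\le n^2/C_1.$$

If $n\le C_1^2$ or $N\ge n^2/C_1$, the right side of (2) is $O(n/\sqrt N)$, and (16) suffices. Lemma 4.4 also covers $N\le cn$. This leaves $n>C_1^2$ and $cn<N<C_1n$. The risk is nonincreasing in $N$, so its value at $N=C_1n$ gives the required lower bound of order $n^2$. □

### 4.4 Sharp observation complexity

**Corollary 4.5.** *Fix $0<\delta<1/2$, and let $B\to\infty$ with $B=o(n)$. The least sample size that determines $\operatorname{per}A$ within a factor $e^B$, with probability at least $1-\delta$ uniformly in $A$, is*

$$(1+o(1))\frac{n^2}{4B}.$$

*This holds whether or not $A$ is known to have unit diagonal.*

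*Proof.* Fix $0<\varepsilon<1$. If $N\sim(1+\varepsilon)n^2/(4B)$, then $D_1$ has absolute bias at most $(1+o(1))B/(1+\varepsilon)$ and variance $O(B)$. Its failure probability tends to zero. If $N\sim(1-\varepsilon)n^2/(4B)$, Proposition 4.1 gives $g/2>B$ for large $n$. Lemma 3.1 then forces a failure probability of at least $1/2-o(1)$, and smaller samples cannot do better. □

## 5 Interpretation and scope

At fixed confidence, a small logarithmic error $B$ costs order $n^2/B^2$ observations by [1]. For $1\ll B\ll n$, the cost is instead $n^2/(4B)$, and the confidence level drops out of the leading term. In the first range, the obstacle is the fluctuation of one scale parameter. In the second, it is a bias that the sample cannot identify.

The theorems place no restriction on computation. However, positive semidefinite permanents can be approximated within $e^{O(n)}$ in polynomial time [11]. Using such an approximation changes $D_1$ by $O(n)$. The order (2) is thus attained in polynomial time when $N=O(n)$, as is the sharp constant in the third line of (3).

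The factor $3$ in Theorem 1.1(ii) is not claimed to be optimal. For permanents, we obtain the order but not the leading constant in two windows: $N\asymp n^2$ with $N<3n^2$, and $n/(\log n)^{O(1)}\le N\le O(n)$.

**Assistance disclosure.** This paper was written by an AI system. No proof depends on computer calculation.
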